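# Wide Leaky Spiking Networks of Depth $L$ with Bounded Spectral Norms Have Worst-Case Tracking Exponent $2^{L-1}/(2^L-1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Lee (2026) proved that a feedforward network of leaky integrate-and-fire (LIF) neurons with leak $\tau$ tracks its firing-rate network to within $O(1/\tau)$ plus a lag. Their constant is governed by a product of absolute row sums, which can grow with the width even when the weights are orthogonal. We determine the best bound that does not depend on the width. For feedforward networks with fixed depth $L$, equal layer widths and bounded spectral norms, the worst-case long-run root-mean-square error over all widths is
$$\Theta\big(\tau^{-a_L}+\sigma^{a_{L+1}}+\tau\delta\big),\qquad a_L=\frac{2^{L-1}}{2^L-1}=1,\ \tfrac23,\ \tfrac47,\ \tfrac8{15},\dots$$
Here $\sigma\le1$ bounds the jitter of the input and $\delta\le1/\tau$ bounds its drift per tick. The rate $1/\tau$ therefore fails from two layers on, even for a constant input and an arbitrarily small fixed bound on the spectral norms. We also prove an upper bound for each width $n$, and match it whenever $n\ge\tau$, $\sigma\ge1/\tau$, or $L\le2$.

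## 1 Introduction

Converting a trained network (ANN) into a spiking network (SNN) replaces each activation by a filtered spike train. One LIF neuron with leak $\tau$ represents a number to within about $1/\tau$. Oh and Lee (2026) show that a whole network keeps this resolution on an unbounded stream, apart from a lag term. Their analysis uses the maximum norm, so each layer multiplies the error by an absolute row sum. A matrix of width $n$ and spectral norm one can have row sums $\sqrt n$. At depth $L$, the guarantee for a constant input then reads $O(n^{(L-1)/2}/\tau)$.

It is natural to hope that spectral norms can replace row sums. They control the Lipschitz constant of the ANN, and earlier analyses of conversion are stated in terms of them (Xiao et al., 2021; Bu et al., 2024). If each layer added $O(1/\tau)$ of error, the total would be $O(1/\tau)$ at every width.

We first show that a width-free bound does exist. With bounded spectral norms, fixed depth $L$ and a constant input, the root-mean-square error is $O(\tau^{-a_L})$, where $a_L=2^{L-1}/(2^L-1)$. The proof measures how rough the error is as a function of time, and follows this roughness through the layers. It also covers finite widths, input jitter and drift.

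We then construct networks that attain this exponent at every depth. A rarely firing LIF neuron rises quickly and decays slowly, so it holds the peaks of its input. A matrix of small norm can focus the rounding errors of one layer onto a few neurons at a time. Each of these neurons holds its peak while the matrix serves the others. The held peaks form a larger and slower error signal, which the next layer focuses again. A second construction uses input jitter of size at least $1/\tau$, and shows that in this regime our dependence on the width is also sharp.

## 2 Tracking Dynamics of Layered Spiking Networks

We use the neuron model and the conversion rule of Oh and Lee (2026). Let $\tau\ge2$, $\eta=1/\tau$ and $\alpha=1-\eta$. The input and the $L$ layers have width $n$. Layer $l$ has weights $A_l$ with spectral norm $\|A_l\|_2\le\gamma$, and an arbitrary bias $b_l$. Vectors are measured in the root-mean-square norm $\|v\|=(\frac1n\sum_iv_i^2)^{1/2}$. The depth $L$ and the bound $\gamma>0$ are fixed. **All constants, including those hidden in $\asymp$, depend only on $L$ and $\gamma$.**

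Let $y^0(t)$ be the exponentially filtered input and $y^l(t)$ the filtered spikes of layer $l$. Eliminating the membrane potentials as in Lemma 2.1 of Oh and Lee gives
$$y^l(t+1)=\alpha\,y^l(t)+\eta\,\mathbb H\big(A_ly^{l-1}(t)+b_l-y^l(t)\big).\tag{1}$$
Here $\mathbb H$ is the Heaviside function with $\mathbb H(0)=1$. Arbitrary initial potentials correspond to arbitrary initial states $y^l(0)\in\mathbb R^n$ (Appendix B.1). The target is the instantaneous ANN output,
$$y_*^0(t)=y^0(t),\qquad y_*^l(t)=\mathrm{ReLU1}\big(A_ly_*^{l-1}(t)+b_l\big),$$
where $\mathrm{ReLU1}(x)=\min(\max(x,0),1)$.

We call the input a *$(\sigma,\delta)$-stream* if
$$\|y^0(t)-y^0(t')\|\le\sigma+\delta|t-t'|\quad\text{for all }t,t'.$$
The drift $\delta$ describes the motion of the scene. The jitter $\sigma$ covers sensor noise and encoding error. We study
$$\mathrm{Err}(n,\tau,\sigma,\delta)=\sup\ \limsup_{t\to\infty}\|y^L(t)-y_*^L(t)\|,$$
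where the supremum runs over networks, initial states and $(\sigma,\delta)$-streams.

### 2.1 Theoretical Analysis

The following function bounds how much $k$ layers can amplify a disturbance of size $\varepsilon$:
$$\Psi_k(\varepsilon)=\min_{0\le j\le k}\Big(n^{(k-j)/2}\,\varepsilon^{2^j}\Big)^{1/(2^{j+1}-1)}.$$
The term $j=0$ is the row-sum estimate $n^{k/2}\varepsilon$. The term $j=k$ is $\varepsilon^{a_{k+1}}$ and does not involve $n$. Complete proofs of all statements are in Appendix B.

**Theorem 2.1 (Upper bound).** *For every network, initial state and $(\sigma,\delta)$-stream, and every tick $T$ with $\alpha^T(1+\max_{l\ge1}\|y^l(0)\|_\infty)\le\eta$,*
$$\|y^L(T)-y^L_*(T)\|\le C\Big(\underbrace{\Psi_{L-1}(1/\tau)}_{\text{rounding}}+\underbrace{\Psi_L(\sigma)}_{\text{input jitter}}+\underbrace{\tau\delta}_{\text{lag}}\Big).$$
*In particular, the error is at most $C(\tau^{-a_L}+\sigma^{a_{L+1}}+\tau\delta)$ at every width.*

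*Proof sketch.* We discount the past so that the whole history fits into the unit interval. Each neuron then follows its drive with speed at most one. To move a neuron by $w$, the drive must deviate by about $w$ for a time of about $w$. Chaining bounds how many neurons can receive such a deviation. As a result, a drive with Hölder exponent $\beta<1/2$ produces an output with exponent $1/(3-2\beta)$. Starting from $\beta=0$ gives $0,\frac13,\frac37,\dots$, which are the numbers $1-a_L$ (Appendix B.2). ∎

## 3 Driving SNNs to Their Worst Case

**Constant input.** The rounding errors of the first layer are enough to attain the exponent $a_L$.

**Theorem 3.1 (Lower bound for a constant input).** *Let $L\ge2$, and let $n$ and $\tau$ exceed a sufficiently large constant. There are a network, a constant input and an initial state of the first layer with the following property. Whatever the initial states of the other layers, at least half of the output neurons satisfy*
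$$y^L_i(t)-y^L_{*,i}\ \ge\ c\,\min\{\tau^{-a_L},\ \sqrt n/\tau\}\quad\text{for all sufficiently large }t.$$
*For $n\ge\tau$ the right side is $c\,\tau^{-a_L}$.*

*Proof sketch.* Measure heights in spikes. Under a constant drive, a rarely firing neuron traces a sawtooth of height one. Take sawtooth waves of height $h$ and frequencies $(r+1)f,\dots,2rf$. A Fourier matrix of bounded norm combines them into pulses of height about $h\sqrt r$, which last $1/(rf)$ ticks and recur every $1/f$ ticks. If the next neuron has time to climb a pulse, it outputs a sawtooth of height about $h\sqrt r$ and frequency $f$. The climbing constraint permits heights $1,K,K^3,K^7,\dots$ with periods of order $K,K^3,K^7,K^{15},\dots$. The last period can be of order $\tau$, which gives $K\asymp\tau^{1/(2^L-1)}$ (Appendix B.3). ∎

The error oscillates with an amplitude of the same order, so calibrating a constant offset does not remove it. Prescribing the initial potentials does not help either, because the first tick of the input can set the required state.

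**Jittering input.** An input that may move by the size of one spike can steer the rounding errors.

**Theorem 3.2 (Lower bound at every width).** *For all $n\ge1$, $\tau\ge2$ and $1/\tau\le\sigma\le1$, we have $\mathrm{Err}(n,\tau,\sigma,0)\ge c\,\Psi_L(\sigma)$.*

*Proof sketch.* Suppose one layer can be made to follow any slow path of amplitude $h$. Make it display the rows of an $r\times r$ Hadamard matrix in turn. With Hadamard weights, each row refreshes one neuron of the next layer, to a chosen level of order $h\sqrt r$. The next layer can therefore follow any path that is about $\sqrt r$ times larger and $r$ times slower. The choice of $r$ is limited by the climbing time and by $r\le n$. These two limits produce the minimum in $\Psi_L$ (Appendix B.4). ∎

## 4 Consequences for Streaming Inference

**Corollary 4.1 (Sharp tracking error).** *Let $\tau\ge2$, $0\le\sigma\le1$ and $0\le\delta\le1/\tau$. If $n\ge\tau$, or $\sigma\ge1/\tau$, or $L\le2$, then*
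$$\mathrm{Err}(n,\tau,\sigma,\delta)\asymp\Psi_{L-1}(1/\tau)+\Psi_L(\sigma)+\tau\delta.$$
*Consequently $\sup_n\mathrm{Err}(n,\tau,\sigma,\delta)\asymp\tau^{-a_L}+\sigma^{a_{L+1}}+\tau\delta$.*

**Corollary 4.2 (Best leak).** *For $0<\delta\le1/4$,*
$$\inf_{\tau\ge2}\ \sup_n\ \mathrm{Err}(n,\tau,0,\delta)\asymp\delta^{a_L/(1+a_L)},$$
*and $\tau=\delta^{-1/(1+a_L)}$ attains this order.*

| Worst case over all widths | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|
| Constant input | $\tau^{-1}$ | $\tau^{-2/3}$ | $\tau^{-4/7}$ | $\tau^{-8/15}$ |
| Jitter term | $\sigma^{2/3}$ | $\sigma^{4/7}$ | $\sigma^{8/15}$ | $\sigma^{16/31}$ |
| Drift only, best leak | $\delta^{1/2}$ | $\delta^{2/5}$ | $\delta^{4/11}$ | $\delta^{8/23}$ |

**Choosing the leak.** Balancing $1/\tau$ against $\tau\delta$ suggests an error of $\sqrt\delta$. Uniformly in the width, this holds only for one layer. The true exponent decreases toward $1/3$ with the depth.

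**Input noise.** The ANN is $\gamma^L$-Lipschitz, so jitter $\sigma$ moves its output by $O(\sigma)$. The SNN can move by order $\sigma^{a_{L+1}}$, and increasing $\tau$ does not reduce this worst case.

## 5 Related Works

**Tracking by LIF networks.** The closest work is Oh and Lee (2026), from which we take the model and the tracking question. For a constant input, their Corollaries 2.3 and 2.4 and Remark B.3 give the term $j=0$ of $\Psi_{L-1}(1/\tau)$. They also identify the lag term, with the drift measured on the target in the maximum norm. Theorem 2.1 removes the dependence on the width, and Section 3 shows that the resulting loss in the exponent is necessary. Oh and Lee (2024) earlier interpreted single neurons as subgradient methods.

**ANN-to-SNN conversion.** Rueckauer et al. (2017) analyze how residual potentials accumulate across layers. Bu et al. (2022) call the error caused by irregular spike arrival *unevenness error*, and our constructions are extreme cases of this effect for leaky neurons. Bu et al. (2024) bound the Euclidean error by per-layer residuals weighted with products of spectral norms. Xiao et al. (2021) treat leaky and non-leaky networks under a spectral-norm condition, assuming that the residual potentials are bounded. Theorem 3.1 implies that the per-layer residuals of an LIF network are not $O(1/\tau)$ uniformly in the width.

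**Frank–Wolfe dynamics.** Equation (1) is a Frank–Wolfe iteration on a cube with a constant step. For vanishing steps and strongly monotone operators, Hough (2026) proves convergence, and Harks (2026) obtains the rate $O(1/k)$ on polytopes with instance-dependent constants. Harks and Prochno (2027) give a dimension-free estimate $O(k^{-\rho})$, where $\rho\le1/2$ depends on the condition number. Our exponents come from the layered structure and exceed $1/2$ at every depth.

**Borrowed tools.** Rescaling an averaging recursion into an additive one is standard, and appears for example in Harks (2026). The chaining step is the classical argument of Kolmogorov and of Rademacher and Menshov. The explicit orbit in Lemma B.3 belongs to the theory of contracted rotations (Nagumo and Sato, 1972; Laurent and Nogueira, 2018). Peak detection and multiplexed refreshing are familiar from circuit design. The numbers $a_L$ also arise, from a similar balancing recursion, in batched bandits (Gao et al., 2019).

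## 6 Conclusion

At fixed depth, bounded spectral norms suffice for a feedforward LIF network to track its firing-rate network at every width. They do not preserve the resolution $1/\tau$ of a single neuron. The exact worst-case exponent is $2^{L-1}/(2^L-1)$, and a constant input attains it.

# Technical Appendices

## A Discussions and Limitations

**Worst case and trained networks.** The lower bounds use designed weights, and Theorem 3.2 also uses designed jitter. We make no claim about trained networks or random noise. The constants are not optimized and deteriorate quickly with $L$. The results describe scaling, and give no numerical prediction at a small leak such as $\tau=8$.

**The remaining regime.** When $L\ge3$, $n<\tau$ and $\sigma<1/\tau$ all hold, Theorem 2.1 still applies, but we have not shown that it is sharp. We also do not treat skip connections or feedback.

## B Mathematical Proofs

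### B.1 From membrane potentials to equation (1)

A converted layer has pre-firing potentials $V^l$ and spikes $s^l(t)=\mathbb H(V^l(t)-\mathbf 1)$. With soft reset,
$$V^l(t+1)=\alpha\big(V^l(t)-s^l(t)\big)+\eta\Big[(\tau-1)\big(A_ls^{l-1}(t)+b_l\big)+\mathbf 1\Big],$$
where $s^0(t)$ denotes the raw input at tick $t+1$. Let $y^l(t)=\alpha y^l(t-1)+\eta s^l(t)$. The sequences $(V^l(t+1)-\mathbf 1)/(\tau-1)$ and $A_ly^{l-1}(t)+b_l-y^l(t)$ both satisfy
$$g(t)=\alpha g(t-1)+\eta\big(A_ls^{l-1}(t)+b_l-s^l(t)\big).$$
They therefore differ by $\alpha^tv_l$, where $v_l$ ranges over $\mathbb R^n$ as the initial potentials do. Put $w_0=0$ and $w_l=v_l+A_lw_{l-1}$. Then $y^l(t)-\alpha^tw_l$ satisfies (1), and every initial state arises in this way. The correction tends to zero, so it does not affect $\mathrm{Err}$. Finally, every sequence $y^0$ is the filtered version of some raw input.

### B.2 Proof of Theorem 2.1

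**Step 1: discounted time.** Fix $T$ as in the theorem. Put $p^l=y_*^l(T)$ and $u_t=\alpha^{T-t}$ for $0\le t\le T$. The *grid* is $0<u_0<\dots<u_T=1$, and all its gaps are at most $\eta$. The *cells* are the intervals $[u_t,u_{t+1})$. Define $E^l:(-\infty,1]\to\mathbb R^n$ to be zero on $(-\infty,u_0)$ and constant on cells, with
$$E^l(u_t)=u_t\big(y^l(t)-p^l\big).$$
We must bound $\|E^L(1)-E^L(0)\|$.

A function $\omega$ on $[\eta,\infty)$ is a *modulus* of $X$ if $\|X(u)-X(v)\|\le\omega(m)$ whenever $m\ge\eta$ and $|u-v|\le m$. Rounding $u$ and $v$ down to the grid, with negative numbers sent to $0$, leaves $E^l$ unchanged. The rounded points are at distance at most $2m$.

Consider the input. Let $u=u_t<v=u_{t'}$ and $m=v-u$. Then
$$E^0(v)-E^0(u)=m\big(y^0(t')-y^0(T)\big)+u\big(y^0(t')-y^0(t)\big).$$
Since $\ln(1/\alpha)\ge\eta$, we have $T-t'\le\tau\ln(1/v)$ and $t'-t\le\tau\ln(v/u)\le\tau m/u$. The norm is thus at most
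$$\sigma+\tau\delta\, m\big(1+\ln(1/m)\big)\le\sigma+2\tau\delta\, m^{3/4}.$$
The same bound holds for $u=0$, where the second summand is absent. Hence $E^0$ has modulus $\sigma+4\tau\delta\,m^{3/4}$.

**Step 2: envelopes.** Let $X:(-\infty,1]\to\mathbb R^n$ be a step function. A vector $w\ge0$ is an *envelope* of $X$ on $I=[v-M,v]$ if, for every $i$, the set
$$\{u\in I:|X_i(u)-X_i(v)|>w_i\}$$
has measure at most $w_i$. For $M\ge\eta$, call an integer $J\ge0$ *admissible* if $2^{-J}M\ge\eta$. Define
$$\Phi\omega(M)=\min\Big\{M,\ \min_{J\text{ admissible}}\Big[\sum_{j=0}^J2^{j/2}\omega(2^{-j}M)+2^{-J}M\cdot\mathbb 1\{2^J<n\}\Big]\Big\}.$$

**Lemma B.1.** *If $X$ has modulus $\omega$, then on every interval of length $M\ge\eta$ it has an envelope $w$ with $\|w\|\le2\Phi\omega(M)$.*

*Proof.* The vector $M\mathbf 1$ is always an envelope. Now fix an admissible $J$ and put $k=2^{-J}M$. Split $(v-M,v]$ into $2^j$ equal left-open intervals, and let $\pi_j(u)$ be the right endpoint of the one containing $u$. Thus $\pi_0(u)=v$. Put
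$$\kappa_i=\sum_{j=1}^J\max_u|X_i(\pi_ju)-X_i(\pi_{j-1}u)|.$$
The $j$th maximum involves at most $2^j$ pairs of points, each pair at distance at most $2^{-j}M$. Bounding the squared maximum by the sum of squares gives
$$\|\kappa\|\le\sum_{j=1}^J2^{j/2}\omega(2^{-j}M).$$
The remainder $Y(u)=X(u)-X(\pi_Ju)$ satisfies $\|Y(u)\|\le\omega(k)$, and $|X_i(u)-X_i(v)|\le\kappa_i+|Y_i(u)|$.

Define $\rho_i\ge0$ by $\rho_i^2=k^{-1}\int_IY_i^2$. Then $\|\rho\|\le2^{J/2}\omega(k)$. By Chebyshev's inequality, $|Y_i|>\rho_i$ on a set of measure at most $k$. So $\kappa+\rho+k\mathbf 1$ is an envelope.

If $2^J\ge n$, then $|Y_i(u)|\le\sqrt n\,\omega(k)\le2^{J/2}\omega(k)$ everywhere. In that case $\kappa+2^{J/2}\omega(k)\mathbf 1$ is an envelope, and the term $k$ is not needed. ∎

**Step 3: one neuron.**

**Lemma B.2.** *Let $u<v$ be grid points and $m\ge v-u$. For each $j\ge0$, let $w^{(j)}$ be an envelope of $X=A_lE^{l-1}$ on $I_j=[v-2^jm,v]$. Then for every $i$,*
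$$|E^l_i(v)-E^l_i(u)|\le3\eta+16\sum_{j\ge0}2^{-j}w_i^{(j)}.$$

*Proof.* Drop the indices $i$ and $l$. Let $d=(A_lp^{l-1}+b_l)_i$ and $p=\mathrm{ReLU1}(d)$. On the grid define
$$N(u)=E(u)+pu,\qquad G(u)=X(u)+du-N(u).$$
Then $N(u_t)=u_ty(t)$, and $G(u_t)$ is $u_t$ times the argument of $\mathbb H$ in (1). Each cell is therefore of one of two kinds:

- *Firing:* $G\ge0$ at its left end, and $N$ grows by the length of the cell.
- *Silent:* $G\le0$ at its left end, and $N$ does not change.

Also $G(0)=N(0)=0$. By the choice of $T$, the numbers $|N(u_0)|$, $|u_0-N(u_0)|$ and $|E(u_0)|$ are at most $\eta$.

The substitution $(N,d,X)\mapsto(u-N,\,1-d,\,-X)$ preserves all these properties and changes the signs of $E$ and $G$. It thus suffices to bound $\Delta=E(v)-E(u)$ from above. We do this for $u\ge u_0$, with $2\eta$ in place of $3\eta$. The case $u=0$ then follows from $|E(u_0)|\le\eta$.

Put $W_j=w^{(0)}+\dots+w^{(j)}$. Call a point $u'\le v$ *bad* if $|X(u')-X(v)|>w^{(j)}$ for the least $j$ with $u'\in I_j$. The bad points of $I_j$ have measure at most $W_j$. Call a cell *good* if it contains a point that is not bad. Since $X$ is constant on cells, $|X-X(v)|\le W_j$ on every good cell in $I_j$. The other cells in $I_j$ have total length at most $W_j$.

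We may assume $\Delta>W_0$. Since
$$\Delta\le(1-p)(v-u),\tag{2}$$
we have $p<1$ and hence $d\le p$. Since $N(v)-N(u)>W_0$, there is a good firing cell in $[u,v)$. Let $u_+$ be the left end of the last one. Let $u_-$ be the left end of the last good silent cell in $[u_0,u)$, or $u_-=0$ if there is none. Let $j$ be least with $u_-\in I_j$. These choices give
$$N(v)-N(u_+)\le\eta+W_0,\qquad N(u)-N(u_-)\ge u-u_--\eta-W_j.\tag{3}$$

Suppose first that $|X(u_-)-X(v)|>W_{j+1}$. This forces $u_-=0$. Then $X$ equals $X(0)=0$ on $I_{j+1}\setminus I_j$, which has length $2^jm$. The envelope property on $I_{j+1}$ gives $w^{(j+1)}\ge2^jm$. So $\Delta\le m\le2^{-j}w^{(j+1)}$, as required.

Otherwise, the inequalities $G(u_-)\le0\le G(u_+)$ give
$$N(u_+)-N(u_-)\le X(u_+)-X(u_-)+d(u_+-u_-)\le2W_{j+1}+p(v-u_-).$$
Together with (3), this yields
$$\Delta+(1-p)(u-u_-)\le4W_{j+1}+2\eta.$$
By (2), the left side is at least $\Delta\,(v-u_-)/(v-u)$. By the choice of $j$, this is at least $\Delta\max\{1,2^{j-1}\}$. Hence $\Delta\le2\eta+16\cdot2^{-(j+1)}W_{j+1}$, which implies the claim. ∎

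Combine the two lemmas with the rounding in Step 1. If $A_lE^{l-1}$ has modulus $\omega$, then $E^l$ has modulus
$$\omega'(m)=3\eta+32\sum_{j\ge0}2^{-j}\,\Phi\omega(2^{j+1}m).\tag{4}$$

**Step 4: power laws.** We have $\Phi(C\omega)\le C\,\Phi\omega$ for $C\ge1$. We also have $\Phi(\omega_1+\omega_2)\le\Phi\omega_1+\Phi\omega_2$. This is clear if either term on the right equals $M$. Otherwise, use the smaller of the two minimizing values of $J$.

Let $\omega(m)=Bm^\beta$ with $0\le\beta<1/2$, and write $k=2^{-J}M$. The sum in the definition of $\Phi$ is at most
$$C_\beta BM^\beta2^{J(1/2-\beta)}=C_\beta BM^{1/2}k^{\beta-1/2}.$$
This gives two estimates.

**(a)** $\Phi\omega(M)\le C'_\beta(B^2M)^{1/(3-2\beta)}+2\eta$. To see this, put $k_*=(B^2M)^{1/(3-2\beta)}$. If $k_*>M$, use $\Phi\omega(M)\le M$. Otherwise choose $J$ with $\max(k_*,\eta)\le k<2\max(k_*,\eta)$. The sum is then at most $C_\beta k_*$.

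**(b)** $\Phi\omega(M)\le C'_\beta Bn^{1/2-\beta}M^\beta+2\eta$. Take the least $J$ with $2^J\ge n$ if it is admissible. Otherwise take the largest admissible $J$, which has $2^J<n$ and $k<2\eta$.

For the drift term we need a third estimate.

**(c)** If $\omega(m)=Bm^{3/4}$, then $\Phi\omega(M)\le CBM^{3/4}+2\eta$. Here the terms of the sum decrease geometrically, and we take the largest admissible $J$.

All exponents of $M$ in these estimates are below one, so the series in (4) changes only the constants. We may therefore pass a sum of powers through a layer term by term.

Start with a constant term $\varepsilon$. Applying (a) $j$ times gives a constant multiple of $\varepsilon^{1-\beta_j}m^{\beta_j}$, where
$$\beta_j=\frac{2^j-1}{2^{j+1}-1}.$$
Indeed, $\beta_{j+1}=1/(3-2\beta_j)$ and $2(1-\beta_j)\beta_{j+1}=1-\beta_{j+1}$. Applying (b) a further $i$ times multiplies the coefficient by $n^{i(1/2-\beta_j)}$. Up to a constant, the coefficient becomes
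$$\big(n^{i/2}\varepsilon^{2^j}\big)^{1/(2^{j+1}-1)}.$$

The term $\sigma$ passes through $L$ layers. The term of order $\eta$ created in layer $1$ passes through $L-1$ layers. Terms of order $\eta$ created later are absorbed into it, because $\eta^{1-\beta}m^\beta\ge\eta$ for $m\ge\eta$. By (c), the drift term keeps its form. Choosing the best $j$ separately for $\sigma$ and for $\eta$, and setting $m=1$, proves the theorem. ∎

### B.3 Proof of Theorem 3.1

From now on we count in spikes and put $z^l=\tau y^l$. A neuron obeys
$$z(t+1)=\alpha z(t)+\mathbb H\big(g(t)-z(t)\big),$$
where its *drive* $g$ is a coordinate of $A_lz^{l-1}+\tau b_l$. We write $\{x\}$ for the fractional part of $x$.

Consider neurons $i=0,\dots,q-1$ of one layer, with phases $\theta_i(t)=\{ft+i/q\}$. They form a *ring* of size $q$, frequency $f$, height $h$ and accuracy $\xi$ if there is a level $\mu$ such that, for all $i$ and all large $t$,
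$$|z_i(t)-\mu+h\theta_i(t)|\le\begin{cases}\xi h&\text{if }\xi\le\theta_i(t)\le1-\xi,\\2h&\text{otherwise.}\end{cases}$$

**Lemma B.3 (First layer).** *Let $0<f\le1/2$ and $2f+\eta/f\le\xi\le1$. For every $q$, a common constant drive and suitable initial states make $q$ neurons a ring of frequency $f$, height $1$ and accuracy $\xi$.*

*Proof.* Define the $1$-periodic function
$$Z(\theta)=\sum_{k\ge0}\alpha^k\big(\lfloor\theta-kf\rfloor-\lfloor\theta-(k+1)f\rfloor\big)=\lfloor\theta\rfloor-\eta\sum_{k\ge1}\alpha^{k-1}\lfloor\theta-kf\rfloor.$$
The first form gives $Z(\theta+f)=\alpha Z(\theta)+\mathbb 1\{\{\theta\}\ge1-f\}$. The second shows that $Z$ is nonincreasing on $[0,1)$.

Let $0\le\theta<1-f$. The numbers $\{-(k+1)f\}$ with $k\ge1$ have infimum zero, so one of them is below $1-f-\theta$. For that $k$ we have $\lfloor\theta-kf\rfloor<\lfloor1-f-kf\rfloor$. Hence $Z(\theta)>Z(1-f)$.

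With the drive $g=Z(1-f)$, it follows that $Z(\theta)\le g$ exactly when $\{\theta\}\ge1-f$. So $z_i(t)=Z(ft+i/q)$ is a trajectory.

Let $\phi(x)=\{x\}-\frac12$. Substituting $\lfloor x\rfloor=x-\{x\}$ gives
$$Z(\theta)+\{\theta\}-\tau f-\tfrac12=\eta\sum_{k\ge1}\alpha^{k-1}\phi(\theta-kf)=\eta^2\sum_{k\ge1}\alpha^{k-1}S_k,$$
where $S_k=\sum_{j=1}^k\phi(\theta-jf)$. On an interval of length $kf$, the function $\phi$ has total variation at most $2kf+1$, and its integral is at most $1/8$ in absolute value. Comparing $S_k$ with $1/f$ times this integral gives
$$|S_k|\le2kf+1+\frac1{8f}\le2kf+\frac1f.$$
Therefore $|Z(\theta)+\{\theta\}-\tau f-\frac12|\le2f+\eta/f\le\xi$. ∎

**Lemma B.4 (Amplification).** *Let $0<\xi\le1/800$. Let $q,h'\ge1/\xi$ and $r\ge4/\xi$ be integers, and suppose*
$$\frac1{\xi\tau}\le f\le\frac{\xi}{5rh'}.$$
*Suppose a layer contains disjoint rings of size $q$, height $h$, accuracy $\xi$ and frequencies $\nu f$, for $\nu=r+1,\dots,2r$. Then weights of spectral norm at most $4\pi h'/(h\sqrt r)$ and a common bias $b\in(0,1)$ make $rq$ neurons of the next layer a ring of frequency $f$, height $h'$ and accuracy $230\xi$, whatever their initial states.*

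*For each new neuron, the weights from any one ring sum to zero, and $z(t)\ge\tau b+h'/2$ for all large $t$.*

*Proof.* **Reading one ring.** Consider the ring of frequency $\nu f$ at a large time $t$. We claim that for every real $\psi$,
$$\Big|\frac{2\pi}{qh}\sum_iz_i(t)\sin2\pi\Big(\frac iq+\psi\Big)-\cos2\pi(\nu ft-\psi)\Big|\le100\xi.\tag{5}$$
The sines sum to zero, so the level of the ring drops out. At most a fraction $2\xi+1/q\le3\xi$ of the phases lie outside $[\xi,1-\xi]$. Replacing $z_i$ by $-h\theta_i$ therefore changes the average over $i$ by at most $7\xi h$. The new average is a Riemann sum for
$$-h\int_0^1\theta\sin2\pi(\theta+\psi-\nu ft)\,d\theta=\frac h{2\pi}\cos2\pi(\nu ft-\psi).$$
The function under the integral has variation less than $8$, so the Riemann error is at most $8h/q\le8\xi h$. Since $2\pi\cdot15<100$, this proves (5).

**Weights.** Connect neuron $i$ of ring $\nu$ to the new neuron $i'\in\{0,\dots,rq-1\}$ with weight
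$$\frac{4\pi h'}{rqh}\,\sin2\pi\Big(\frac iq-\frac{\nu i'}{rq}\Big).$$
The matrix of sines is the imaginary part of a Kronecker product. One factor consists of $r$ distinct columns of the Fourier matrix of order $rq$, and has norm $\sqrt{rq}$. The other is a row of $q$ complex numbers of modulus one, and has norm $\sqrt q$. The norm bound follows.

Put $\mu=h'\tau f$ and $\tau b=\mu-2h'$. The hypotheses give $800h'\le\mu\le\tau/2$, so $b\in(0,1)$. Fix $i'$ and let $\theta(t)=\{ft+i'/(rq)\}$. By (5), for large $t$ the drive is within $200\xi h'$ of
$$\mu-2h'+2h'D(\theta(t)),\qquad D(\theta)=\frac1r\sum_{\nu=r+1}^{2r}\cos2\pi\nu\theta.$$
On $[0,1)$ we have $1-4\pi r\theta\le D(\theta)\le1$. On $[\xi,1-\xi]$ we have $|D(\theta)|\le1/(r\sin\pi\theta)\le1/(2r\xi)\le1/8$. Hence, for large $t$:

1. $g(t)\le\mu+200\xi h'$ always;
2. $g(t)\ge U:=\mu-226\xi h'$ when $\theta(t)\le\xi/r$;
3. $g(t)\le\mu-h'-1$ when $\xi\le\theta(t)\le1-\xi$.

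**Lower estimate.** We always have $z(t+k)\ge\alpha^kz(t)$. Since $\eta\mu=h'f$, this gives
$$z(t+k)\ge\min\{z(t),\mu\}-kh'f.\tag{6}$$
Since $0\le U\le\tau/2$, we also have
$$g(t)\ge U\ \Longrightarrow\ z(t+1)\ge\min\{z(t)+\tfrac12,\ U-1\}.\tag{7}$$
Indeed, if $z(t)\le U$, the neuron fires and gains $1-\eta z(t)\ge\frac12$. Otherwise $z(t+1)\ge\alpha U\ge U-1$.

Let $t_1<t_2<\dots$ be the ticks with $\theta<f$, and put $t_k'=t_k+4h'$. All ticks from $t_k$ to $t'_k$ have phase less than $5h'f\le\xi/r$. Also $t_{k+1}-t_k\le1/f+1$. By (6), $z(t_{k+1})\ge\min\{z(t'_k),\mu\}-h'$. Applying (7) for the next $4h'$ ticks gives
$$z(t'_{k+1})\ge\min\{z(t'_k)+h',\ U-1\}.$$
So $z(t'_k)\ge U-1\ge\mu-227\xi h'$ for all large $k$. For $t'_k\le t<t'_{k+1}$, (6) now gives
$$z(t)\ge\mu-227\xi h'-h'f(t-t'_k).$$
Here $f(t-t'_k)\le1$, so $z(t)\ge\mu-\frac32h'=\tau b+h'/2$. If $\theta(t)\ge\xi$, then $t<t_{k+1}$ and $f(t-t'_k)\le\theta(t)$. In that case $z(t)\ge\mu-h'\theta(t)-227\xi h'$.

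**Upper estimate.** If $g(t)\le U'$ and $U'\ge0$, then $z(t+1)\le\max\{\alpha z(t),U'+1\}$. By item 1, we thus have $z(t)\le\mu+201\xi h'$ for all large $t$.

Suppose $\xi\le\theta(t)\le1-\xi$. Let $t-k$ be the first tick of the same period whose phase is at least $\xi$. Then $\theta(t)-2\xi\le kf\le1$. By item 3,
$$z(t)\le\max\{\alpha^k(\mu+201\xi h'),\ \mu-h'\}.$$
Moreover,
$$\alpha^k\mu\le\mu-k\eta\mu+\tfrac12k^2\eta^2\mu\le\mu-h'kf+\frac{h'}{2\tau f}\le\mu-h'\theta(t)+3\xi h'.$$
So $z(t)\le\mu-h'\theta(t)+204\xi h'$. Together, the estimates give both conditions in the definition of a ring. ∎

**Assembling the network.** Put $\xi_l=230^{\,l-L-1}$, so that $\xi_l\le1/800$ for $l<L$. Fix an integer $\Lambda\ge\max\{16\pi^2/\gamma^2,\ 5\cdot2^L/\xi_1\}$. Let $K$ be the largest integer with
$$\Lambda^{L+1}K^{2^L-1}\le\tau\qquad\text{and}\qquad\Lambda^LK^{2^L-2}\le n.$$
For large $n$ and $\tau$ we have $K\ge\Lambda$. Define
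$$h_l=K^{2^{l-1}-1},\qquad r_l=\Lambda K^{2^l},\qquad f_l=\frac1{\Lambda^lh_{l+1}},$$
so that $f_l=r_lf_{l+1}$.

We build a tree of rings. Layer $L$ has one ring, of frequency $f_L$. A ring of frequency $f$ in layer $l+1$ is fed by its own $r_l$ rings in layer $l$, with frequencies $(r_l+1)f,\dots,2r_lf$. Rings in layer $l$ have height $h_l$ and accuracy $\xi_l$, and their frequencies lie in $[f_l,2^{L-l}f_l]$. Rings in layer $1$ have size $\Lambda$. We take $A_1=\gamma I$ and any constant input, and set the drives of layer $1$ through the biases.

The hypotheses of the lemmas hold:

- Every frequency is at least $f_L\ge\Lambda/\tau\ge1/(\xi_1\tau)$.
- In layer $1$, $2f+\eta/f\le(2^L+1)/\Lambda\le\xi_1$.
- In layer $l+1$, $5r_lh_{l+1}f\le5\cdot2^Lh_{l+1}f_l\le5\cdot2^L/\Lambda\le\xi_l$.
- All ring sizes, all $r_l$ and all $h_{l+1}$ with $l\ge1$ are at least $\Lambda\ge4/\xi_1$.

Each $A_{l+1}$ is block diagonal, with norm at most $4\pi h_{l+1}/(h_l\sqrt{r_l})=4\pi/\sqrt\Lambda\le\gamma$. Every layer has $\Lambda r_1\cdots r_{L-1}=\Lambda^LK^{2^L-2}\le n$ neurons. Take as many disjoint copies as fit into width $n$, and pad with unconnected neurons. The copies fill at least half of each layer.

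By induction, the neurons of a ring share one ANN activation. Since the weights from each ring sum to zero, that activation equals the bias $b$ in every layer after the first. By Lemma B.4, each output neuron of a copy eventually exceeds its target by at least $h_L/(2\tau)$. Finally, $h_L\asymp\min\{\tau^{1-a_L},\sqrt n\}$. ∎

**Offsets and initialization.** Each of these output neurons spends a constant fraction of the time in each of the phase ranges $[\frac18,\frac14]$ and $[\frac34,\frac78]$. Its values of $z$ in the two ranges differ by at least $h_L/4$. After subtracting any constant, its time-averaged squared error is therefore still at least $c(h_L/\tau)^2$.

Since $A_1$ is invertible, changing the raw input at the first tick has the same effect on the spikes as an arbitrary change of the initial potentials of layer $1$. The target changes by only $O(\alpha^t)$. So the lower bound holds from any prescribed potentials, for an input that is constant from the second tick on.

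### B.4 Proof of Theorem 3.2

Decreasing $\gamma$ only shrinks the class of networks, so we assume $\gamma\le1$.

**Lemma B.5 (Elementary bounds).** *If $\sigma\le1$ and $\tau\delta\le1$, then $\mathrm{Err}(n,\tau,\sigma,\delta)\ge c(\eta+\sigma+\tau\delta)$.*

*Proof.* We use $n$ identical, unconnected chains with zero initial states, so that all outputs lie in $[0,1]$.

First let the target be constantly $\frac12$. If $|y(t)-\frac12|\le\frac14$, then $|y(t+1)-y(t)|\ge\eta/4$. Hence $\mathrm{Err}\ge\eta/8$.

Next take $A_l=\gamma I$, $b_l=0$ and inputs in $[0,1]$, so that the target is $\gamma^Ly^0$. Let the input alternate between $0$ and $\sigma$. The output moves by at most $\eta$ per tick, so $\mathrm{Err}\ge(\gamma^L\sigma-\eta)/2$. With the first bound, this gives $\mathrm{Err}\ge\gamma^L\sigma/10$.

Finally, let $k=\lfloor\tau\rfloor$, and let the input be a triangle wave of slope $\delta$ between $0$ and $k\delta$. The target falls from $\gamma^Lk\delta$ to $0$ in $k$ ticks, while $y(t+k)\ge\alpha^ky(t)\ge y(t)/4$. At one of the two times, the error is at least $\gamma^Lk\delta/5$. ∎

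Fix $\sigma$, the first $l$ layers and their initial states. Call layer $l$ *$(h,P,\xi)$-steerable* if there is a number $\mu$ with the following property. For every path $\varphi(t)\in[-1,1]^n$ with $\|\varphi(t+1)-\varphi(t)\|_\infty\le1/P$, some $(\sigma,0)$-stream gives
$$\|z^l(t)-\mu\mathbf 1-h\varphi(t)\|_\infty\le\xi h\quad\text{for all large }t.$$

**Lemma B.6 (Multiplexing).** *Let layer $l$ be $(h,P,\xi)$-steerable, with $P$ an integer and $0<\xi\le1$. Let $r$ be a power of two that divides $n$. Suppose*
$$1\le\xi h'\le P\qquad\text{and}\qquad24rP/\xi\le P'\le\tau.$$
*Then weights of spectral norm $4h'/(h\sqrt r)$ and suitable biases make layer $l+1$ $(h',P',5\xi)$-steerable.*

*Proof.* Split both layers into blocks of size $r$. Let $Q$ be an $r\times r$ Hadamard matrix with rows $Q_i$, and use the weights $\frac{4h'}{hr}Q$ on each block. Put $\mu'=h'+h'\tau/P'$. Choose the biases so that the vector of drives is
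$$(\mu'-3h')\mathbf 1+A_{l+1}(z^l-\mu\mathbf 1).$$

Let $\varphi'$ be the desired path of layer $l+1$. Divide time into slots of $6P$ ticks, and assign the slots cyclically to the $r$ neurons of each block. At position $k\in\{0,\dots,6P-1\}$ of a slot, put
$$\chi=\frac{\min\{k,\,2P,\,6P-k\}}{2P}.$$
During a slot of neuron $i$, steer the corresponding block of layer $l$ along
$$\varphi(t)=\chi(t)\,\frac{3+\varphi'_i(t)}4\,Q_i.$$
This path lies in $[-1,1]^r$ and vanishes at slot boundaries. It moves by at most $\frac1{2P}+\frac1{4P'}\le\frac1P$ per tick, so it is allowed.

The rows of $Q$ are orthogonal. For large $t$, the drive of neuron $i$ is therefore within $4\xi h'$ of $\mu'-3h'+h'\chi\,(3+\varphi'_i)$ in its own slots, and within $4\xi h'$ of $\mu'-3h'$ in the others. Put $\psi=\mu'+h'\varphi'_i$. Then $g\le\psi+4\xi h'$ at all large times. Among any $6rP$ consecutive large ticks, at least $2P$ have $g\ge\psi-4\xi h'$.

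Let $e=z-\psi$, and let $s\in\{0,1\}$ be the spike. Then
$$e(t+1)=\alpha e(t)+s-\lambda(t),\qquad\lambda(t)=\eta\psi(t)+\psi(t+1)-\psi(t).$$
Since $P'\le\tau$, we have $\eta\psi\in[h'/P',\,3h'/P']$, and so $\lambda\in[0,\,4h'/P']$. The sum of $\lambda$ over any $6rP$ ticks is thus at most $\xi h'$.

A spike requires $e\le4\xi h'$. Hence $e(t+1)\le\max\{\alpha e(t),\,4\xi h'+1\}$, and eventually $e\le5\xi h'$.

Call a tick *low* if $e\le-4\xi h'$. At a low tick, $\alpha e\ge e$, and the neuron fires if $g\ge\psi-4\xi h'$. So $6rP$ consecutive low ticks raise $e$ by at least $2P-\xi h'\ge1$. In particular, infinitely many ticks are not low.

For a large low tick $t$, let $t_0<t$ be the last tick that is not low. Then $e(t_0+1)\ge-4\xi h'-\lambda(t_0)$. Split the ticks strictly between $t_0$ and $t$ into full groups of $6rP$ and a shorter remainder. The full groups do not lower $e$. The remainder and the tick $t_0$ together cost at most $\xi h'$. Thus $e(t)\ge-5\xi h'$. ∎

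We now prove a statement that contains Theorem 3.2.

**Proposition B.7.** *For $0<\sigma\le1$, at least one of the following holds:*

*(i) $\mathrm{Err}(n,\tau,\sigma,0)\ge c\,\Psi_L(\sigma)$;*

*(ii) $\sigma<\eta$ and $\Psi_L(\sigma)\le C\,\Psi_{L-1}(\eta)$.*

*Proof.* Rounding $n$ down to a power of two and padding changes only the constants. So we assume that $n$ is a power of two. Put $R=\Psi_L(\sigma)$, and define
$$\varepsilon_0=\sigma,\qquad\kappa_l=\min\{\varepsilon_l/R^2,\ \sqrt n\},\qquad\varepsilon_{l+1}=\kappa_l\varepsilon_l.$$
Since $R\le\sigma^{a_{L+1}}\le\sqrt\sigma$, all $\kappa_l$ are at least one. Hence $\varepsilon_l$ is nondecreasing, and the first option in the minimum is used on an initial segment of layers. Using the first option $j$ times and then the second always gives an upper bound. Therefore
$$\varepsilon_L=\min_{0\le j\le L}R^2\Big(\frac\sigma{R^2}\Big)^{2^j}n^{(L-j)/2}=R\,\min_{0\le j\le L}\frac{n^{(L-j)/2}\sigma^{2^j}}{R^{2^{j+1}-1}}=R.$$
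The same computation started from $\varepsilon_1$ gives $R\le\Psi_{L-1}(\varepsilon_1)$. Also $\kappa_{l+1}\le\kappa_l^2$, so $R/\sigma\le\kappa_0^{2^L}$.

Put $\xi_l=5^{\,l-L}/2$. Fix an integer $\Lambda\ge\max\{24/\xi_0,\ 6/\gamma\}$, and let $C_0=\Lambda^{2L+2}$.

If $R\le C_0^{2^L}\sigma$, then Lemma B.5 gives (i). Assume otherwise, so that $\kappa_0>C_0$. If $\tau\varepsilon_1<C_0$, then $\sigma<\eta$ and $R\le\Psi_{L-1}(C_0\eta)\le C_0\Psi_{L-1}(\eta)$, which is (ii).

It remains to treat $\tau\varepsilon_1\ge C_0$. Let $r_l$ be the largest power of two that is at most $\kappa_l^2$. It divides $n$. Define
$$h_l=\frac{\tau\varepsilon_l}{\Lambda^{L+l+1}},\qquad P_0=\Big\lceil\frac{\tau\sigma^2}{R^2\Lambda^{L+1}}\Big\rceil,\qquad P_{l+1}=\Lambda r_lP_l.$$
The number inside the ceiling is at least $\tau\varepsilon_1/\Lambda^{L+1}\ge1$. For $0\le l<L$ we check the hypotheses of Lemma B.6:

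- $\xi_lh_{l+1}\ge\xi_0\tau\varepsilon_1/\Lambda^{2L+1}\ge\xi_0\Lambda\ge1$.
- Since $\Lambda r_j\ge\kappa_j^2$ for all $j$, we have $P_l\ge\tau\varepsilon_l^2/(R^2\Lambda^{L+1})\ge\tau\varepsilon_{l+1}/\Lambda^{L+1}\ge h_{l+1}$.
- $24r_lP_l/\xi_l\le P_{l+1}\le P_L\le\Lambda^L(R/\sigma)^2P_0\le2\tau/\Lambda\le\tau$.

The spectral norm of $A_{l+1}$ is $4\kappa_l/(\Lambda\sqrt{r_l})\le4\sqrt2/\Lambda\le\gamma$.

The input is $(h_0,P_0,\xi_0)$-steerable, through the stream $y^0=\frac12\mathbf 1+\eta h_0\varphi$. By Lemma B.6, layer $L$ is $(h_L,P_L,\frac12)$-steerable. Steer it back and forth between $\varphi=\mathbf 1$ and $\varphi=-\mathbf 1$. Between the two extremes, every coordinate of $y^L$ changes by at least $h_L/\tau=R/\Lambda^{2L+1}$. The target changes by at most $\sigma\le R/(2\Lambda^{2L+1})$ in norm. So the error is at least $R/(4\Lambda^{2L+1})$ infinitely often, which is (i). ∎

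### B.5 Proofs of Corollaries 4.1 and 4.2

The upper bound in Corollary 4.1 is Theorem 2.1. For the lower bound, $\mathrm{Err}$ is nondecreasing in $\sigma$ and $\delta$, so we may treat the three terms separately. Lemma B.5 gives the term $\tau\delta$.

Next we show that $\mathrm{Err}\ge c\,\Psi_{L-1}(\eta)$.

- If $L=1$, or if $n$ or $\tau$ is below the constant in Theorem 3.1, then $\Psi_{L-1}(\eta)\le C\eta$. Lemma B.5 applies.
- Otherwise, if $n\ge\tau$ or $L=2$, then $\Psi_{L-1}(\eta)\le\min\{\tau^{-a_L},\sqrt n/\tau\}$. Theorem 3.1 applies.
- If $\eta\le\sigma\le1$, then comparing terms gives $\Psi_{L-1}(\eta)\le\Psi_{L-1}(\sigma)\le\Psi_L(\sigma)$. Theorem 3.2 applies.

Either alternative of Proposition B.7 now gives $\mathrm{Err}\ge c\,\Psi_L(\sigma)$. For fixed $\varepsilon$ and large $n$ we have $\Psi_k(\varepsilon)=\varepsilon^{a_{k+1}}$, which gives the statement about $\sup_n$.

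For Corollary 4.2, first let $\tau\le1/\delta$. The error is then of order $\tau^{-a_L}+\tau\delta$. This is at least $\delta^{a_L/(1+a_L)}$, and it has that order at $\tau=\delta^{-1/(1+a_L)}\in[2,1/\delta]$. If $\tau>1/\delta$, then Lemma B.5 with drift $1/\tau$ bounds the error below by a constant. ∎
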